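# From Variance Collapse to the Regular Simplex: Global Convergence of Finite-Particle SVGD in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Where do the particles of Stein variational gradient descent (SVGD) end up? In high dimension they underestimate the variance of the target. Ba et al. (2022) computed this deficit for an isotropic Gaussian target, asymptotically and on the assumption that the particles have reached a nearly orthogonal fixed point. We prove that they do reach one, and we identify it. For every $2\le n\le d$ and every linearly independent initialisation, $n$ particles in $\mathbb R^d$ converge exponentially fast to a centred regular simplex of explicit size. This holds for the Gaussian, inverse multiquadric and log-inverse kernels, with any fixed bandwidth or any multiple of the median heuristic, both for the flow and for small constant step sizes. The limiting variance is therefore known exactly at every finite $n\le d$. It equals $n/((e-1)d)$ in the Gaussian-kernel setting of Ba et al., and $n\log n/((n-1)d)$ for the original algorithm. We also prove that a damped version of SVGD recovers the dimension-averaged variance exactly. The proofs rest on a Lyapunov function built from the volume spanned by the particles and a positive solution of the adjoint equation.

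## 1. Introduction

SVGD (Liu & Wang, 2016) approximates a distribution by $n$ particles that are attracted to its modes and repel one another through a kernel. Most of its theory concerns large $n$. In applications, however, the dimension $d$ often exceeds $n$, and the particles are then seen to spread far less than the target does. This is called *variance collapse*.

Ba et al. (2022) gave a quantitative account for the target $\mathcal N(0,I_d)$. With a Gaussian kernel and the median bandwidth, they found the equilibrium variance to be asymptotically $n/((e-1)d)$ when $n<d$ grow proportionally. Their derivation is conditional: it starts from particles that *have converged and are nearly orthogonal*. Neither property is evident. The particle system has no apparent energy, since the Kullback–Leibler divergence is infinite on empirical measures. It has fixed points with other variances, and the median makes its vector field nonsmooth. More generally, Priser et al. (2024) ask what SVGD converges to when $n$ is fixed. The only case they record as solved is a Gaussian target with a bilinear kernel.

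We answer this question for isotropic Gaussian targets and the standard nonlinear kernels, throughout the range $n\le d$. Our contributions are the following.

- We prove **global convergence to a regular simplex**, at an exponential rate. In the limit all pairwise cosines equal $-1/(n-1)$, so near-orthogonality holds for these kernels.
- We obtain the **exact limiting variance** without any limit in $n$ or $d$.
- We prove global convergence for **damped SVGD**, and show that an explicit damping factor makes the dimension-averaged variance exactly one.

## 2. Related Work

**Convergence of SVGD.** The mean-field dynamics is analysed by Lu et al. (2019), Korba et al. (2020) and Chizat et al. (2026), among others. Shi & Mackey (2023) and Banerjee et al. (2025) bound the Stein discrepancy of finitely many particles, and Balasubramanian et al. (2026) study propagation of chaos uniformly in time. These bounds control an error that is small for large $n$. They do not identify a limiting configuration for radial kernels. Liu et al. (2023) prove convergence of the particles for Gaussian targets and bilinear kernels, where the mean and covariance obey closed equations. Radial kernels have no such closure.

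**Variance collapse.** The phenomenon was examined by Zhuo et al. (2018) and Ba et al. (2022). The value $n/((e-1)d)$ and the idea of damping the self-interaction are both due to Ba et al. Other remedies add noise (Priser et al., 2024) or use two kernels (MacDonald et al., 2025).

**Regular simplices.** On a sphere, the regular simplex minimises a large class of energies (Cohn & Kumar, 2007) and of cross-entropy and contrastive losses (Lu & Steinerberger, 2022; Koromilas et al., 2024). The last two papers bound a sum over pairs by convexity, discard a squared norm, and apply Jensen's inequality over points. Lemmas B.1 and B.2 follow this pattern, with weights that account for unequal norms.

## 3. Preliminaries and Notation

**Particles.** The target is $\mathcal N(0,I_d)$. Other isotropic Gaussians reduce to it by translation and scaling. The particles $x_1,\dots,x_n$ are the rows of $X\in\mathbb R^{n\times d}$. We write

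$$G=XX^\top,\qquad \Pi=I_n-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \rho_{ij}=\tfrac12|x_i-x_j|^2,\qquad T=\frac{\operatorname{tr}G}{n-1},$$

and $\operatorname{av}$ denotes the average over pairs $i\ne j$. The particles form a *centred regular simplex* if $G=T\Pi$. Equivalently, they sum to zero and all $\rho_{ij}$ with $i\ne j$ are equal, in which case $\rho_{ij}=T$. The *dimension-averaged variance* is

$$v=\frac1{d(n-1)}\sum_i|x_i-\bar x|^2 .$$

**Kernels.** We use $K_{ij}=f(\rho_{ij}/h)$, where $f(u)=\int e^{-su}\,\nu(ds)$ for a probability measure $\nu$ on $(0,\infty)$. The *Gaussian* kernel is $f(u)=e^{-u}$. We call $f$ *heavy-tailed* if $uf(u)$ is concave. This class contains the inverse multiquadric (IMQ) kernels $(1+u)^{-\alpha}$ for $0<\alpha\le1$, and the log-inverse kernel $1/(1+\log(1+u))$; see Appendix A.

**Bandwidths.** Either $h>0$ is *fixed*, or it follows the *median rule*

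$$h=\operatorname{Med}\{\rho_{ij}:i<j\}/\ell$$

for a parameter $\ell>0$, recomputed from the current particles. With the Gaussian kernel, Ba et al. take $\ell=1$ and Liu & Wang take $\ell=\log n$.

**Dynamics.** Let $W_{ij}=|f'(\rho_{ij}/h)|/h$ for $i\neq j$, $W_{ii}=0$, and $L=\operatorname{diag}(W\mathbf 1)-W$. Absorbing the customary factor $1/n$ into time, SVGD moves $x_i$ with velocity $\sum_j[-K_{ij}x_j+W_{ij}(x_i-x_j)]$. Damped SVGD multiplies the term $j=i$ by $\lambda\in(0,1]$. The flow and the iteration with step size $\eta$ are thus

$$\dot X=-MX,\qquad X^{+}=X-\eta MX,\qquad M=K-(1-\lambda)I-L. \tag{1}$$

Ordinary SVGD is the case $\lambda=1$. The matrix $M$ depends on $X$. It is symmetric, and its off-diagonal entries are positive.

## 4. Limits of SVGD Variants

All these kernels and bandwidth rules lead to the same shape, and only its size varies. Proofs are deferred to Appendix B.

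**Theorem 4.1.** *Consider Eq. (1) with $\lambda=1$. Suppose that (1) $f$ is **Gaussian or heavy-tailed**, (2) the bandwidth is **fixed or follows the median rule**, and (3) $2\le n\le d$ and the initial particles are **linearly independent**. Then the flow exists for all time and converges exponentially fast to a centred regular simplex with Gram matrix $T_*\Pi$, where*

$$T_*=\frac{n\,u_*|f'(u_*)|}{1-f(u_*)}. \tag{2}$$

*Under the median rule, $u_*=\ell$. For fixed $h$, $u_*$ is the unique positive solution of $h(1-f(u))=n|f'(u)|$.*

*Moreover, there is $\eta_0>0$, depending on the setting and the initial particles, such that for $0<\eta<\eta_0$ the iteration converges geometrically to a centred regular simplex with the same Gram matrix.*

Linear independence holds almost surely for any initialisation with a joint density.

**Corollary 4.2.** *Under these conditions, the cosine between any two particles tends to $-1/(n-1)$, and $v\to T_*/d<n/d$.*

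The inequality holds because strict convexity gives $u|f'(u)|<1-f(u)$. Thus no choice of $h$ or $\ell$ prevents collapse. Table 1 lists common cases.

**Table 1.** Exact limiting variance. The target has variance $1$.

| Kernel $f(u)$ | Bandwidth | $\lim v$ |
|---|---|---|
| $e^{-u}$ | median, $\ell=1$ | $n/((e-1)d)$ |
| $e^{-u}$ | median, $\ell=\log n$ | $n\log n/((n-1)d)$ |
| $e^{-u}$ | fixed $h$ | $(h/d)\log(1+n/h)$ |
| $(1+u)^{-1/2}$ | median, $\ell=1$ | $(1+\sqrt2)\,n/(4d)$ |
| $(1+u)^{-1}$ | fixed $h$ | $(\sqrt{h^2+4nh}-h)/(2d)$ |

## 5. Damped SVGD

Weakening each particle's own attraction to the mode enlarges the limit without changing its shape.

**Theorem 5.1.** *Consider Eq. (1) under the median rule. Suppose that (1) $f$ is **heavy-tailed, or Gaussian with $\ell\le3$**, (2) $f(\ell)<\lambda\le1$, and (3) $2\le n\le d$ and the initial particles are **linearly independent**. Then the conclusions of Theorem 4.1 hold with*

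$$T_*=\frac{n\ell|f'(\ell)|}{\lambda-f(\ell)}.$$

*In particular, $\lambda=f(\ell)+\frac nd\,\ell|f'(\ell)|$ satisfies condition (2) and gives $v\to1$.*

For the Gaussian kernel with $\ell=1$, this choice is $\lambda=(1+n/d)/e$.

## 6. A Lyapunov Function for the Particle System

**Separating size from shape.** Define

$$k=\operatorname{av}K_{ij},\qquad a=\frac{\operatorname{tr}(KG)}{n-1},\qquad b=\frac{\operatorname{tr}(LG)}{n-1},\qquad \tau=\frac{\operatorname{tr}(\Pi M)}{n-1}=\lambda-k-n\operatorname{av}W_{ij},$$

$$A=a-(1-k)T,\qquad B=nT\operatorname{av}W_{ij}-b .$$

The quantities $A$ and $B$ come from attraction and repulsion respectively, and both vanish on centred regular simplices. Since $\dot G=-(MG+GM)$,

$$\dot T=-2\big(a-b-(1-\lambda)T\big)=-2(\tau T+A+B). \tag{3}$$

**A corrected volume.** One would like to compare $T$ with $\det G$. But the limiting simplex is centred, so $\det G$ tends to zero. The adjoint equation compensates for the vanishing direction.

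**Lemma 6.1.** *Let the initial particles be linearly independent, let $\dot w=Mw$ with $w(0)=\mathbf 1$, and let $g_1\ge\dots\ge g_n$ be the eigenvalues of $G$. Along the flow, $w$ is positive, $X^\top w$ is constant, and $\mathbf 1^\top w\ge ne^{\lambda t}$. The function*

$$U=\frac1{n-1}\Big(\log\det G+\frac2n\sum_i\log w_i\Big)$$

*satisfies, with $C_0=|X(0)^\top\mathbf 1|^2/n$,*

$$\dot U\ge-2\tau,\qquad e^{(n-1)U}\le C_0\,g_1\cdots g_{n-1}\le C_0T^{n-1}. \tag{4}$$

For a continuous function $c:(0,\infty)\to(0,\infty)$, put $\varphi(T)=\int_1^T ds/c(s)$. Eqs. (3) and (4) give

$$\frac d{dt}\big(\varphi(T)-U\big)\le-\frac{2Q}{c(T)},\qquad Q=A+B+\tau\,\big(T-c(T)\big). \tag{5}$$

The main work is to choose $c$ so that $Q$ is nonnegative.

**Proposition 6.2.** *In each setting of Theorems 4.1 and 5.1, there is a function $c$ such that $Q\ge0$ for every configuration of distinct particles, with equality only at centred regular simplices. In the setting of Theorem 5.1 one can take $c(T)=T$.*

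## 7. Discussion

**Rank alone does not explain collapse.** The limiting sample covariance has $n-1$ nonzero eigenvalues, all equal to $T_*/(n-1)$. For the original median heuristic this is about $(\log n)/n$. SVGD therefore loses almost all the variance even within the subspace that its particles span.

**What damping repairs.** Theorem 5.1 corrects the trace of the covariance, while its rank remains $n-1$. The flow commutes with rotations, so for a rotation-invariant initialisation the limiting covariance has expectation $I_d$.

**Limitations.** We do not treat $n>d$, anisotropic targets, adaptive step sizes, or kernels outside the two classes above. The constants in the exponential bound and the threshold $\eta_0$ are not explicit.

## 8. Conclusion

For an isotropic Gaussian target and $n\le d$, SVGD with the standard kernels converges to a regular simplex from almost every initialisation. This removes the convergence and near-orthogonality assumptions behind the variance collapse formula for these kernels, and shows that the formula is exact at finite size.

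## Appendix A. Additional Preliminaries

**Kernels.** Every $f$ of Section 3 has $f(0)=1$ and $f(\infty)=0$, and is smooth on $(0,\infty)$ with $f'<0<f''$. The IMQ kernel is the Laplace transform of a Gamma law, and for $0<\alpha\le1$,

$$\big(u(1+u)^{-\alpha}\big)''=-\alpha\,(2+(1-\alpha)u)\,(1+u)^{-\alpha-2}<0 .$$

With $g(u)=1+\log(1+u)$, the log-inverse kernel is $1/g=\int_0^\infty e^{-\alpha}(1+u)^{-\alpha}d\alpha$, so it is also a Laplace transform. It is heavy-tailed because

$$(u/g)''=\frac{2u-(2+u)g}{(1+u)^2g^3}\qquad\text{and}\qquad (2+u)\log(1+u)\ge2u .$$

**Identities.** Expanding the traces gives

$$A=n\operatorname{av}\big[K_{ij}(x_i\cdot x_j+T/n)\big],\qquad b=n\operatorname{av}[W_{ij}\rho_{ij}],\qquad B=n\operatorname{av}\big[W_{ij}(T-\rho_{ij})\big].$$

From $u|f'(u)|\le1-f(u)$ we get $b\le n(1-k)$. Also

$$\operatorname{av}\rho_{ij}=T-\frac{|\sum_ix_i|^2}{n(n-1)}\le T .$$

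Since $W_{ij}$ is a positive, strictly decreasing function of $\rho_{ij}$, Chebyshev's sum inequality gives $\operatorname{av}[W_{ij}\rho_{ij}]\le\operatorname{av}W_{ij}\cdot\operatorname{av}\rho_{ij}$, with equality only if all $\rho_{ij}$ agree. Hence

$$B\ge0,\quad\text{with equality only if }G=T\Pi. \tag{6}$$

**The median rule.** The median is Lipschitz in the $\rho_{ij}$. At least half of the pairs have $\rho_{ij}/h\le\ell$, and at least half have $\rho_{ij}/h\ge\ell$. Therefore

$$k\ge\frac{f(\ell)}2,\qquad 1-k\ge\frac{1-f(\ell)}2,\qquad \frac Th\ge\frac\ell2,\qquad \operatorname{av}W_{ij}\ge\frac{|f'(\ell)|}{2h}. \tag{7}$$

**Regular simplices.** Let $\tau_0(s)$ be the value of $\tau$ when $\rho_{ij}=s$ for all $i\ne j$:

$$\tau_0(s)=\begin{cases}1-f(s/h)-n|f'(s/h)|/h&\text{for fixed }h\text{ and }\lambda=1,\\ \lambda-f(\ell)-n\ell|f'(\ell)|/s&\text{for the median rule.}\end{cases}$$

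In both cases $\tau_0'>0$, and $\tau_0$ is negative near $0$ and positive near $\infty$. Its unique zero is the number $T_*$ of Theorems 4.1 and 5.1.

## Appendix B. Deferred Proofs

### B.1. The Corrected Volume

*Proof of Lemma 6.1.* The off-diagonal entries of $M$ are positive, so $\dot w_i\ge M_{ii}w_i$ as long as $w\ge0$. Thus $w$ stays positive. By symmetry of $M$,

$$\tfrac d{dt}(X^\top w)=-X^\top Mw+X^\top Mw=0.$$

Each entry of $M\mathbf 1=K\mathbf 1-(1-\lambda)\mathbf 1$ is at least $\lambda$, so $\mathbf 1^\top w\ge ne^{\lambda t}$.

Next, $\frac d{dt}\log\det G=-2\operatorname{tr}M$. Using $w_j/w_i+w_i/w_j\ge2$,

$$\frac d{dt}\sum_i\log w_i=\sum_{i,j}M_{ij}\frac{w_j}{w_i}\ge\mathbf 1^\top M\mathbf 1 .$$

Hence $(n-1)\dot U\ge-2\operatorname{tr}(\Pi M)$, which is the first part of Eq. (4).

Finally, $g_n|w|^2\le w^\top Gw=nC_0$ and $(\prod_iw_i)^{2/n}\le|w|^2/n$. These give $e^{(n-1)U}\le C_0g_1\cdots g_{n-1}$. The last bound in Eq. (4) is the AM–GM inequality. ∎

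### B.2. Lower Bounds on the Attraction

The results of this subsection hold for every configuration and every $h>0$. Write $z_i=|x_i|^2$ and $\bar z=\frac1n\sum_iz_i=(n-1)T/n$.

**Lemma B.1.** *For every kernel of Section 3,*

$$a\ge T-\frac1{n-1}\sum_iz_if(z_i/h). \tag{8}$$

*If $f$ is heavy-tailed, then $A\ge0$, with equality only if $G=T\Pi$.*

*Proof.* We show that, for every $r\ge0$,

$$\sum_{i\ne j}K_{ij}(x_i\cdot x_j+r)\ge n(n-1)\,r\,f\Big(\frac{\bar z+r}h\Big)-\sum_iz_i\,f\Big(\frac{z_i+r}h\Big). \tag{9}$$

Both sides are linear in $f$, so it suffices to take $f(u)=e^{-su}$. Then $K_{ij}=\beta_i\beta_je^{s\,x_i\cdot x_j/h}$ with $\beta_i=e^{-sz_i/(2h)}$. For every real $y$ we have $(y+r)e^{sy/h}\ge(y+r)e^{-sr/h}$, with equality only at $y=-r$. The left side of Eq. (9) is therefore at least

$$e^{-sr/h}\Big(\Big|\sum_i\beta_ix_i\Big|^2-\sum_i\beta_i^2z_i+r\sum_{i\ne j}\beta_i\beta_j\Big).$$

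Discard the square, and use $\operatorname{av}[\beta_i\beta_j]\ge e^{-s\bar z/h}$, which follows from AM–GM. This proves Eq. (9).

Taking $r=0$ gives Eq. (8). For the second claim we may assume $T>0$. Taking $r=T/n$ gives

$$(n-1)A\ge n\psi(\bar z)-\sum_i\psi(z_i),\qquad \psi(z)=zf\Big(\frac{z+r}h\Big).$$

Now $\psi(z)=(z+r)f(\frac{z+r}h)-rf(\frac{z+r}h)$ is a concave function minus a strictly convex one. Jensen's inequality gives $A\ge0$. Equality forces $z_i=\bar z$ for all $i$ and $x_i\cdot x_j=-T/n$ for all $i\ne j$, that is, $G=T\Pi$. ∎

For the Gaussian kernel, put $R=\operatorname{av}[K_{ij}\rho_{ij}]/k$. Since $W_{ij}=K_{ij}/h$, we have $b=nkR/h$ and $B=nk(T-R)/h$. In particular $0\le R\le T$.

**Lemma B.2.** *Let $f$ be Gaussian, $\mu\ge e^{-4}$ and $0<\theta\le1$. Put $q=\theta(\mu+(n-1)k)/n$. Then*

$$\theta\big(a-(1-\mu)T\big)-(1-\theta)\,nkR\ \ge\ nh\,(k-q)\log q, \tag{10}$$

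*with equality only if $G=T\Pi$.*

*Proof.* Let $D_i=\mu+\sum_{j\ne i}K_{ij}$, $Z=\sum_iD_i$ and $\alpha_i=D_i\sqrt{\theta/Z}$. The mean of the $\alpha_i$ is $\sqrt q$, and $\alpha_i\sum_j\alpha_j=\theta D_i$.

Let $J$ be $n-1$ times the left side of Eq. (10). Substituting $x_i\cdot x_j=(z_i+z_j)/2-\rho_{ij}$ gives

$$J=\theta\sum_iD_iz_i-\sum_{i\ne j}K_{ij}\rho_{ij}.$$

We have $\sum_{i\ne j}D_iD_j\rho_{ij}=Z\sum_iD_iz_i-|\sum_iD_ix_i|^2$ and $\rho_{ij}=-h\log K_{ij}$. Hence

$$\frac Jh\overset{(a)}{\ge}\sum_{i\ne j}(K_{ij}-\alpha_i\alpha_j)\log K_{ij}\overset{(b)}{\ge}\sum_{i\ne j}(K_{ij}-\alpha_i\alpha_j)\log(\alpha_i\alpha_j)=\sum_ig(\alpha_i),$$

where

$$g(\alpha)=2(\alpha^2-\mu+\sigma\alpha)\log\alpha,\qquad\sigma=(1-\theta)\sqrt{Z/\theta}\ge0 .$$

Here (a) discards the square and (b) uses that the logarithm is increasing. The last identity uses $\sum_{j\ne i}(K_{ij}-\alpha_i\alpha_j)=(1-\theta)D_i-\mu+\alpha_i^2$.

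The function $2\log\alpha+\mu/\alpha^2$ has its unique minimum $1+\log\mu$ at $\alpha^2=\mu$. Thus

$$\tfrac12g''(\alpha)=2\log\alpha+3+\mu/\alpha^2+\sigma/\alpha\ge4+\log\mu\ge0 ,$$

and $g''$ vanishes at no more than one point. So $g$ is strictly convex, and

$$\sum_ig(\alpha_i)\overset{(c)}{\ge}n\,g(\sqrt q)=n\Big(q-\mu+(1-\theta)\frac Zn\Big)\log q=n(n-1)(k-q)\log q .$$

Equality in (c) makes the $\alpha_i$, and hence the $D_i$, equal. Equality in (b) then makes the off-diagonal $K_{ij}$ equal, and equality in (a) gives $\sum_ix_i=0$. ∎

**Corollary B.3.** *For the Gaussian kernel,*

$$A\ge-e^{-4}(1-k)(T-R). \tag{11}$$

*If $k\ge e^{-4}$, then $A\ge0$, with equality only if $G=T\Pi$.*

*Proof.* Take $\mu=\max(k,e^{-4})$ and $\theta=nk/(\mu+(n-1)k)$. Then $q=k$ and $(1-\theta)nk/\theta=\mu-k$, so Eq. (10) reads $A\ge-(\mu-k)(T-R)$. Finally, $\mu-k\le e^{-4}(1-k)$, and $\mu-k=0$ when $k\ge e^{-4}$. ∎

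### B.3. Nonnegativity of the Dissipation

*Proof of Proposition 6.2.*

**Part I: heavy-tailed kernels, and the Gaussian kernel under the median rule with $\ell\le3$.** Take $c(T)=T$, so that $Q=A+B$. For a heavy-tailed kernel, $A\ge0$ by Lemma B.1. For the Gaussian kernel, Eq. (7) gives $k\ge e^{-3}/2>e^{-4}$, so $A\ge0$ by Corollary B.3. The claim follows from Eq. (6).

This covers Theorem 5.1, so $\lambda=1$ in the remaining parts.

**Part II: the Gaussian kernel with fixed $h$.** Take $c\equiv T_*=h\log(1/\kappa)$, where $\kappa=h/(n+h)$. Then $Q=a-b-\tau T_*$ and $\tau=1-k-nk/h$.

Apply Lemma B.2 with $\mu=1$ and $\theta=h/(1+h)$. The left side of Eq. (10) equals $\theta(a-b)$, and $q-k=\theta\tau/n$. Hence $a-b\ge h\tau\log(1/q)$, and

$$Q\ge h\,\tau\log(\kappa/q).$$

As functions of $k$, $\tau$ is decreasing and $q$ is increasing. At $k=\kappa$ we have $\tau=0$ and $q=\kappa$. So $\tau$ and $\log(\kappa/q)$ have the same sign, and $Q\ge0$. If $Q=0$, then Eq. (10) is an equality and $G=T\Pi$.

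**Part III: the Gaussian kernel under the median rule with $\ell>3$.** Now put $\kappa=e^{-\ell}<1/20$, so that $T_*=n\ell\kappa/(1-\kappa)$. Define

$$E=\frac{T-R}h,\quad \delta=\frac{-A}{h(1-k)},\quad \chi=\frac{h(1-k)}{nk},\quad y=\frac T{h\ell},\quad p=\log\frac k\kappa .$$

By Eq. (6), $E\ge0$, with equality only if $G=T\Pi$. Let $Q_0$ and $Q_1$ be the values of $Q$ for $c=T$ and for $c=(1-1/\ell)T$. Since $B=nkE$, $A=-nk\chi\delta$ and $h\tau=nk(\chi-1)$,

$$\frac{Q_0}{nk}=E-\chi\delta,\qquad \frac{Q_1}{nk}=E-\chi\delta+(\chi-1)y,\qquad \frac T{T_*}=\chi\,ye^p\,\frac{1-\kappa}{1-k}. \tag{12}$$

We need three facts.

*(i) $\delta\le E/54$.* This follows from Eq. (11), since $e^4>54$.

*(ii) $\delta<y$.* Eq. (11) implies $a\ge0$. With Eq. (8) and $ue^{-u}\le1/e$, this gives

$$\delta=\frac Th-\frac a{h(1-k)}\le\frac{T-a}h\le\frac n{e(n-1)} .$$

Since $T\ge\operatorname{av}\rho_{ij}$, the number $y$ is at least the fraction of pairs with $\rho_{ij}\ge h\ell$. That fraction is $1$ for $n=2$, at least $2/3$ for $n=3$, and at least $1/2$ for $n\ge4$. In each case it exceeds $n/(e(n-1))$.

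*(iii) $E\ge\ell y-(\ell-p)\ge0$, and $E\ge\frac12p(1-e^{-p})$ if $p>0$.* Put $u_{ij}=\rho_{ij}/h=\log(1/K_{ij})$ and $s=\log(1/k)=\ell-p$. Jensen's inequality, applied to $x\log(1/x)$ and to $\log(1/x)$, gives

$$R/h\le s\le\operatorname{av}u_{ij}\le T/h=\ell y .$$

This proves the first claim. Since $\operatorname{av}[1-K_{ij}/k]=0$,

$$E\ge\operatorname{av}\big[u_{ij}(1-K_{ij}/k)\big]=\operatorname{av}\big[(u_{ij}-s)(1-e^{-(u_{ij}-s)})\big].$$

Every term on the right is nonnegative, and at least half of the pairs have $u_{ij}-s\ge p$. This proves the second claim.

*The region $T\le25T_*$.* We have $ye^p\ge1/2$. For $p\ge0$ this follows from $y\ge1/2$. For $p<0$, fact (iii) gives $y\ge1$ and Eq. (7) gives $e^p\ge1/2$. The last identity of Eq. (12) now gives $\chi\le25\cdot2\cdot\frac{20}{19}<53$. By (i),

$$Q_0\ge nkE/54 .$$

*The region $T\ge20T_*$.* If $\chi\ge1$, then (i) and (ii) give

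$$\frac{Q_1}{nk}=(E-\delta)+(\chi-1)(y-\delta)\ge\frac{53}{54}E .$$

If $\chi<1$, then

$$\frac{Q_1}{nk}=(E-y)+\chi(y-\delta)>E-y,$$

so $Q_1>0$ provided that $E\ge y$. Suppose instead that $E<y$. By (iii), $y<(\ell-p)/(\ell-1)$.

- If $p\ge1$, then $E<y<1$, so $p(1-e^{-p})<2$ by (iii). Since $0.9\log10>2$, we get $e^p<10$, and hence $ye^p<10$.
- If $p<1$, then $p\ge-\log2$ gives $y<(\ell+\log2)/(\ell-1)<2$, and hence $ye^p<2e<10$.

By Eq. (7), $(1-\kappa)/(1-k)\le2$. Eq. (12) then gives $T<20T_*$, a contradiction.

*Choice of $c$.* Let $\omega:(0,\infty)\to[0,1]$ be continuous, equal to $0$ for $T\le20T_*$ and to $1$ for $T\ge25T_*$. Take $c(T)=(1-\omega(T)/\ell)\,T$. Then $Q=(1-\omega)Q_0+\omega Q_1$. Each of $Q_0$ and $Q_1$ has positive weight only in a region where it is nonnegative and can vanish only if $E=0$. ∎

### B.4. Convergence of the Gram Matrix

We now prove Theorems 4.1 and 5.1 together. This subsection shows that $G(t)\to T_*\Pi$.

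**Part I: global existence.** The vector field is locally Lipschitz wherever the particles are distinct, and in particular on the open set of matrices of rank $n$. Lemma B.1 and Eq. (11) give

$$a\ge(1-k)T/2\ge0 .$$

With $b\le n(1-k)$, Eq. (3) yields $\dot T\le2T+2n$. Also $\operatorname{tr}M\le n$, so $\det G(t)\ge e^{-2nt}\det G(0)$. On bounded time intervals the solution therefore stays in a compact set of rank-$n$ matrices, and it exists for all time.

Fix $c$ as in Proposition 6.2. By Eq. (5), $F=\varphi(T)-U$ is nonincreasing.

**Part II: $T$ is bounded above.** If $\lambda=1$, the bounds on $a$ and $b$ give $\dot T\le-(1-k)(T-2n)$. Hence $T\le\max(T(0),2n)$.

Let $\lambda<1$, so that we are in the setting of Theorem 5.1. Here $F=\log T-U$ is bounded below by Eq. (4), and $A,B\ge0$. Eq. (5) gives $\int_0^\infty(A/T)\,dt<\infty$.

Put $k_1=(\lambda+f(\ell))/2$. We claim that $A/T$ is bounded away from zero on configurations with $k\ge k_1$. Both $A/T$ and $k$ are scale invariant under the median rule. So it suffices to consider the closed set where $h=1$ and $k\ge k_1$, on which $T\ge\ell/2$. By Eq. (8),

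$$\frac AT\ge k-\frac{\sum_iz_if(z_i)}{\sum_iz_i}.$$

The last ratio tends to zero uniformly as $T\to\infty$, because $f(\infty)=0$. This proves the claim for large $T$. The rest of the set is compact and contains no regular simplex, since those have $k=f(\ell)<k_1$. There $A/T$ is continuous, and it is positive by Lemma B.1 or Corollary B.3. The claim follows.

Consequently $k\le k_1+CA/T$ for some constant $C$. Eq. (3) gives

$$\frac d{dt}\log T=-2\Big(\lambda-k+\frac{A-b}T\Big)\le-(\lambda-f(\ell))+\frac{2n}T+\frac{2CA}T .$$

Whenever $T\ge2n/(\lambda-f(\ell))$, the right side is at most the integrable function $2CA/T$. So $T$ is bounded.

**Part III: $U$ and $T$ are bounded below.** There is $T_0>0$ such that $\tau<0$ whenever $T<T_0$. Under the median rule, Eq. (7) gives $\tau\le1-n\ell|f'(\ell)|/(4T)$. For fixed $h$, the bound $\rho_{ij}\le(n-1)T$ gives $\tau\le\tau_0((n-1)T)$.

Since $\varphi(T)\le U+F(0)$, the inequality $U<\varphi(T_0)-F(0)$ implies $T<T_0$, and then $\dot U\ge-2\tau>0$. So $U$ is bounded below. By Eq. (4), $T$ and $g_1\cdots g_{n-1}$ are bounded away from zero, and $U$ is bounded above. Thus $F$ and $c(T)$ are bounded, and Eq. (5) gives

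$$\int_0^\infty Q\,dt<\infty. \tag{13}$$

**Part IV: limit points.** Let $X_\infty$ be a limit point of the bounded trajectory. By Part III, its rank is at least $n-1$. By Lemma 6.1, the probability vectors $\pi=w/\mathbf 1^\top w$ satisfy $X^\top\pi\to0$. Passing to a subsequence gives a probability vector $\pi_\infty$ with $X_\infty^\top\pi_\infty=0$, and this vector must span the kernel of $X_\infty^\top$. No vector $e_i-e_j$ with $i\ne j$ is a multiple of $\pi_\infty$. Hence the particles of $X_\infty$ are distinct.

The closure of the trajectory is therefore a compact set on which $M$ and $Q$ are continuous. So $X(t)$ is Lipschitz in time and $Q(X(t))$ is uniformly continuous. Together with Eq. (13), this gives $Q\to0$. By Proposition 6.2, every limit point is a centred regular simplex.

It follows that $G-T\Pi$, $A$, $B$ and $\tau-\tau_0(T)$ all tend to zero. Eq. (3) becomes

$$\dot T=-2T\tau_0(T)+o(1).$$

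Here $T$ stays in a compact subinterval of $(0,\infty)$, and $\tau_0$ is strictly increasing with zero $T_*$. Hence $T\to T_*$ and $G\to T_*\Pi$.

### B.5. Exponential Rate and Discrete Iterations

The matrix $M$ depends on $X$ only through $G$. Put $\Phi(G)=-(MG+GM)$ and $G_*=T_*\Pi$. Below, $|\cdot|$ is the Euclidean or Frobenius norm.

**Lemma B.4.** *There are an inner product $\langle\cdot,\cdot\rangle_*$ on symmetric matrices and a constant $c_1>0$ such that*

$$\langle H,\Phi(G_*+H)\rangle_*\le-c_1\|H\|_*^2$$

*for all sufficiently small symmetric $H$.*

*Proof.* Write $\Pi H\Pi=H^\circ+\xi\Pi$ with $\operatorname{tr}H^\circ=0$, and put $m=H\mathbf 1$. The triple $(H^\circ,\xi,m)$ is a system of linear coordinates for $H$. Let $(\Phi^\circ,\Phi_\xi,\Phi_m)$ be the coordinates of $\Phi(G_*+H)$.

At $G_*$, the matrix $M$ has equal diagonal entries and equal off-diagonal entries $\beta>0$, and $\operatorname{tr}(\Pi M)=0$. Hence $M(G_*)=\beta\mathbf 1\mathbf 1^\top$. Let $N=M(G_*+H)-M(G_*)$. At $G_*+H$, for $i\ne j$,

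$$\rho_{ij}=T_*+\xi+r_{ij},\qquad r_{ij}=\tfrac12(H^\circ_{ii}+H^\circ_{jj})-H^\circ_{ij}.$$

The bandwidth is Lipschitz in the $\rho_{ij}$, so $N=O(|H^\circ|+|\xi|)$ and

$$\Phi(G_*+H)=-\beta(\mathbf 1m^\top+m\mathbf 1^\top)-T_*(N\Pi+\Pi N)+O(|H|^2). \tag{14}$$

Expand $K_{ij}$ and $W_{ij}$ to first order in $(\rho_{ij},h)$. The contributions of $\xi$ and of the change in $h$ are the same for all pairs, so they add only a multiple of $\Pi$ to $\Pi N\Pi$. Using $\Pi r\Pi=-H^\circ$, we obtain

$$\Pi N\Pi=\gamma_1H^\circ+\gamma_2\big(\operatorname{diag}(r\mathbf 1)-r\big)+\zeta\,\Pi+O(|H|^2).$$

Here $\zeta$ is a scalar depending on $H$, while $\gamma_1=|f'|/h$ and $\gamma_2=f''/h^2$ are evaluated at $G_*$ and are positive. The trace inner product of $H^\circ$ with $\operatorname{diag}(r\mathbf 1)-r$ is $\sum_{i\ne j}r_{ij}^2\ge0$, and its inner product with $\Pi$ is zero. Moreover,

$$\frac{\operatorname{tr}(\Pi N)}{n-1}=\tau=\tau_0(T_*+\xi)+O(|H^\circ|).$$

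Substituting into Eq. (14), we get the following bounds up to errors $O(|H|^3)$:

$$\begin{aligned}
\operatorname{tr}(H^\circ\Phi^\circ)&\le-2T_*\gamma_1|H^\circ|^2,\\
\xi\,\Phi_\xi&\le-2T_*\tau_0'(T_*)\,\xi^2+C|\xi||H^\circ|,\\
m\cdot\Phi_m&\le-n\beta|m|^2+C|m|\,(|H^\circ|+|\xi|).
\end{aligned}$$

Define $\|H\|_*^2=|H^\circ|^2+\varepsilon\xi^2+\varepsilon^2|m|^2$. For small fixed $\varepsilon>0$, Young's inequality absorbs the cross terms. The cubic errors are then absorbed for small $H$. ∎

**The flow.** By Appendix B.4, $H(t)=G(t)-G_*$ eventually stays in the neighbourhood given by Lemma B.4, and so decays exponentially. The map $G\mapsto MGM$ is Lipschitz near $G_*$ and vanishes at $G_*$. Hence

$$|\dot X|^2=\operatorname{tr}(MGM)\le C\|H\|_* .$$

The velocity decays exponentially, so $X(t)$ converges exponentially fast to a configuration with Gram matrix $G_*$.

**The iteration.** One step of Eq. (1) gives $G^+=G+\eta\Phi(G)+\eta^2MGM$. On a small $\|\cdot\|_*$-ball $\mathcal B$ around $G_*$, both $\Phi(G)$ and $MGM$ are $O(\|H\|_*)$. For small $\eta$, Lemma B.4 therefore gives

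$$\|H^+\|_*^2\le(1-2c_1\eta+C\eta^2)\|H\|_*^2\le(1-c_1\eta)\|H\|_*^2\qquad\text{on }\mathcal B .$$

The Gram matrix of the flow lies in the interior of $\mathcal B$ at some finite time $t_1$. The iteration is Euler's method for a vector field that is Lipschitz near the trajectory on $[0,t_1]$. So for all sufficiently small $\eta$, the Gram matrices of the iterates also enter $\mathcal B$. They then stay there and converge geometrically to $G_*$. Since $|X^+-X|^2\le C\eta^2\|H\|_*$, the particles converge geometrically as well.

Finally, the damping factor $\lambda=f(\ell)+\frac nd\ell|f'(\ell)|$ lies in $(f(\ell),1]$, because $n\le d$ and $\ell|f'(\ell)|\le1-f(\ell)$. It gives $T_*=d$, and hence $v\to1$. This completes the proofs of Theorems 4.1 and 5.1. ∎
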